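# An Exact Line Search for Newton's Method on Riccati Equations with Indefinite Quadratic Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Benner and Byers for Newton's method with exact line search requires a positive definite weighting matrix $R$. We extend it to nonsingular $R$ of any inertia. This requires a different line search and a condition on the starting guess, as two counterexamples show.

Suppose that the stabilizing solution exists, and that the guess is stabilizing and lies below it with positive definite residual, or above it with negative definite residual. Then all iterates are stabilizing, the residuals decrease, and convergence is quadratic after a switch to the original line search. The number of steps is bounded explicitly. A suitable guess can be computed from any stabilizing matrix if $R$ is definite, and from the data alone if the constant term and the solution are positive semidefinite.

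## 1 Introduction

Consider the generalized continuous-time algebraic Riccati equation

$$0=C^TQC+A^TXE+E^TXA-(B^TXE+S^TC)^TR^{-1}(B^TXE+S^TC) \tag{1}$$

for $X=X^T\in\mathbb R^{n\times n}$. Our standing assumptions are that the coefficients are real, $Q$ and $R$ are symmetric, and $E$ and $R$ are nonsingular. In particular, $R$ may be indefinite, as it is in $H_\infty$ control and in zero-sum differential games.

As in [2], we rename $E^TXE$ as $X$ and $E^{-1}(A-BR^{-1}S^TC)$ as $A$. Then (1) becomes

$$0=\mathcal R(X)=F+A^TX+XA-XGX, \tag{2}$$

where $F=C^T(Q-SR^{-1}S^T)C$ and $G=E^{-1}BR^{-1}B^TE^{-T}$. The substitution preserves residuals, closed-loop eigenvalues, the semidefinite order and the Newton iteration, so we work with (2). Put

$$A_X=A-GX,\qquad \Omega_X(Z)=A_X^TZ+ZA_X .$$

A symmetric matrix $X$ is *stabilizing* if $A_X$ is stable, that is, has all its eigenvalues in the open left half plane. There is at most one stabilizing solution, which we denote by $X^*$. The spectral norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

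**Algorithm 1 (Newton's method with step sizes)**

1. Choose $X_0=X_0^T$.
2. For $j=0,1,2,\dots$, while $\mathcal R(X_j)\ne0$:
   - 2.1 Solve $\Omega_{X_j}(N_j)=-\mathcal R(X_j)$.
   - 2.2 Choose $t_j\in\mathbb R$ and set $X_{j+1}=X_j+t_jN_j$.

The choice $t_j=1$ gives the method of Kleinman [9]. Benner and Byers [2] take a local minimizer of $\|\mathcal R(X_j+tN_j)\|_F$ in $[0,2]$. We call this the *Frobenius line search*, and always select the smallest positive local minimizer.

Their main result [2, Theorem 17] assumes controllability, detectability, a stabilizing $X_0$, and $\left[\begin{smallmatrix}Q&S\\S^T&R\end{smallmatrix}\right]\ge0$. With a safeguard against small steps, it asserts stabilizing iterates, decreasing residuals and quadratic convergence. Guo and Laub [7] weakened controllability to stabilizability. Both results rest on $G\ge0$.

For indefinite $G$, Newton's method has a local theory of Kantorovich type [15]. The general theory of damped Newton methods [5] presupposes an invertible derivative on a level set, which is the difficulty here. Lanzon, Feng, Anderson and Rotkowitz [10] obtain monotone, quadratic convergence when $F\ge0$ and $X^*\ge0$. However, each of their steps solves a whole Riccati equation with semidefinite quadratic term, and their iterates need not be stabilizing. A low-rank version is given in [3], and fixed-point iterations are studied in [6].

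Saak and Werner [13] treat Newton's method for (1) and give line search formulas. They prove convergence of the full-step method for $R>0$ and for $R<0$, and leave the indefinite case open. On the basis of their experiments, they suggest that the method may always converge to $X^*$ from a stabilizing guess. This is not so, and no step size rule repairs it.

**Example 1** Let

$$A=\operatorname{diag}(0,-3),\qquad F=\operatorname{diag}(1,5),\qquad G=\operatorname{diag}(1,-1).$$

The data are controllable and observable, and $X^*=I$. Another solution is $\hat X=\operatorname{diag}(-1,1)$, with $A_{\hat X}=\operatorname{diag}(1,-2)$.

Put $w=(1,1)^T$ and $X(s)=\hat X+sww^T$. The matrix $A_{X(s)}$ has trace $-1$ and determinant $3s-2$, so $X(s)$ is stabilizing for $s>2/3$. Because $w^TGw=0$, the map $\mathcal R$ is affine on this line. Hence the Newton direction at $X(s)$ is $-sww^T$ whenever $\Omega_{X(s)}$ is nonsingular.

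Whatever the step sizes, Algorithm 1 therefore stays on a line that misses $X^*$. Both $t_0=1$ and the Frobenius line search reach the nonstabilizing solution $\hat X$ in one step. Since $\Omega_{\hat X}$ is nonsingular, Newton's method also converges to $\hat X$ from an open set of stabilizing guesses.

A global theorem for indefinite $G$ must thus ask more of $X_0$. We call a stabilizing matrix $X_0$

- a *lower guess* if $\mathcal R(X_0)>0$ and $X_0\le X^*$,
- an *upper guess* if $\mathcal R(X_0)<0$ and $X_0\ge X^*$.

Neither condition limits the distance to $X^*$. Even from a lower guess the Frobenius line search can break down (Example 2), so the measure of the residual must change too.

In Section 2 we keep the Newton direction and minimize a measure that preserves the definiteness of the residual. Section 3 proves convergence from every lower or upper guess and bounds the number of steps. It also constructs such a guess when $R$ is definite, and when $F\ge0$ and $X^*\ge0$. Theorem 14 collects these results. Section 4 contains two further examples, and Section 5 concludes.

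## 2 Step Size Control for Definite Residuals

We begin with two identities for symmetric $X$, $D$ and $Z$:

$$\mathcal R(X+D)=\mathcal R(X)+\Omega_X(D)-DGD, \tag{3}$$

$$\mathcal R(Z)-\mathcal R(X)=A_X^T(Z-X)+(Z-X)A_Z. \tag{4}$$

Write $\mathcal R_j=\mathcal R(X_j)$, $A_j=A_{X_j}$, $\Omega_j=\Omega_{X_j}$ and $V_j=N_jGN_j$. As observed in [2], identity (3) gives

$$\mathcal R(X_j+tN_j)=(1-t)\mathcal R_j-t^2V_j. \tag{5}$$

Suppose that $\mathcal R_j>0$. The eigenvalues of $\mathcal R_j^{-1}V_j$ are then real. Let $\alpha_j$ be the smallest and $\beta_j$ the largest, and define

$$\nu_j=\max(|\alpha_j|,|\beta_j|),\qquad \ell_j(t)=1-t-\beta_jt^2,\qquad u_j(t)=1-t-\alpha_jt^2 .$$

By (5), $\ell_j(t)$ and $u_j(t)$ are the best constants in

$$\ell_j(t)\,\mathcal R_j\le\mathcal R(X_j+tN_j)\le u_j(t)\,\mathcal R_j. \tag{6}$$

Our line search minimizes

$$\varphi_j(t)=u_j(t)^2/\ell_j(t).$$

This is the reduction factor $u_j$ multiplied by $u_j/\ell_j$, the condition number of the new residual relative to the old one. Combining progress with a barrier in this way is an idea from potential reduction methods; see, for example, [11].

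For $x\ge-1/4$ let

$$\tau(x)=\frac{2}{1+\sqrt{1+4x}}\in(0,2].$$

The first positive zero of $\ell_j$ is $\tau(\beta_j)$. Theorem 6 will show that $\beta_j\ge-1/4$ under our hypotheses. In the next lemma we omit the index $j$.

**Lemma 1** *Let $\alpha<\beta$ and $\beta\ge-1/4$. Then $\varphi$ attains its minimum over $[0,\tau(\beta))$. Every minimizer $t$ is positive and satisfies*

$$2\alpha\beta t^3+3\alpha t^2+(1+2\beta-4\alpha)t-1=0, \tag{7}$$

$$0<\ell(t)\le u(t)\le2\ell(t),\qquad u(t)\le\varphi(t)\le\frac{12\nu}{1+12\nu}. \tag{8}$$

**Proof:** On the interval we have $0<\ell\le u$, and hence $u\le\varphi$. At its right end $\ell=0<u$, so $\varphi$ tends to infinity there and the minimum is attained.

Let $s=1/(1+6\nu)$, so that $\nu s^2=s(1-s)/6$. On $[0,s]$ we have $\ell\ge(1-s)(1-s/6)>0$, and therefore $s<\tau(\beta)$. Using $(1+s/6)^2(1-s/2)\le1-s/6$, we find

$$\varphi(s)\le(1-s)\frac{(1+s/6)^2}{1-s/6}\le\frac{1-s}{1-s/2}=\frac{12\nu}{1+12\nu}<1=\varphi(0).$$

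A minimizer is thus an interior point and satisfies $2u'\ell=u\ell'$, which is (7). Since $t<2$ and $\beta\ge-1/4$, we have $1+2\beta t>0$. The same equation then gives $u/\ell=2(1+2\alpha t)/(1+2\beta t)\le2$. $\square$

**Algorithm 2 (One-sided exact line search)**

1. Choose a stabilizing $X_0$ with definite residual.
2. For $j=0,1,2,\dots$
   - 2.1 Solve $\Omega_j(N_j)=-\mathcal R_j$.
   - 2.2 Compute the extreme eigenvalues $\alpha_j\le\beta_j$ of $\mathcal R_j^{-1}V_j$.
   - 2.3 If $\alpha_j=\beta_j$, return the solution $X_j+\tau(\beta_j)N_j$.
   - 2.4 Use (7) to find a minimizer $t_j$ of $\varphi_j$ over $[0,\tau(\beta_j))$.
   - 2.5 Set $X_{j+1}=X_j+t_jN_j$.

**Remark 2** Besides the Lyapunov equation, a step requires one symmetric-definite eigenvalue problem and the roots of a cubic. There are no parameters to tune. As in [2], the step size lies in $(0,2]$ and scalar equations are solved in one step.

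**Remark 3** Two transformations leave $\alpha_j$, $\beta_j$, $t_j$ and the closed-loop eigenvalues unchanged.

The first replaces $(F,G,X)$ by $(-F,-G,-X)$. It changes the sign of the residual and exchanges upper and lower guesses. It therefore suffices to analyze positive definite residuals.

The second replaces $(A,F,G,X)$ by $(T^{-1}AT,\,T^TFT,\,T^{-1}GT^{-T},\,T^TXT)$, which turns $\mathcal R_j$ into $T^T\mathcal R_jT$. It allows us to normalize $\mathcal R_0=I$.

## 3 Convergence

We use Lyapunov's theorem in the following form. If $P>0$ and $\Omega_X(P)<0$, then $X$ is stabilizing. If $X$ is stabilizing, then

$$-\Omega_X^{-1}(W)=\int_0^\infty e^{A_X^Ts}We^{A_Xs}\,ds,$$

so $-\Omega_X^{-1}$ preserves both $\le$ and $<$.

The first lemma is an algebraic form of the first-contact argument from the comparison theory of Riccati differential equations.

**Lemma 4** *If $\mathcal R(Z)-\mathcal R(X)$ is definite, then $Z-X$ is nonsingular. Consequently, if $X(t)$ is a continuous path with $X(0)\le Z$ and $\mathcal R(X(t))>\mathcal R(Z)$ for all $t$, then $X(t)<Z$ for all $t$. The same holds with all inequalities reversed.*

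**Proof:** If $(Z-X)v=0$, then (4) gives $v^T(\mathcal R(Z)-\mathcal R(X))v=0$, so $v=0$. Hence no eigenvalue of $Z-X(t)$ can vanish. $\square$

For $G\ge0$, stability of the iterates is proved by discarding a semidefinite term $DGD$. We shall instead make two such terms cancel. The tool is the *parallel sum* $P_1:P_2=(P_1^{-1}+P_2^{-1})^{-1}$ of positive definite matrices, due to Anderson and Duffin [1]. It satisfies

$$x^T(P_1:P_2)x=\min_{y+z=x}\,\left(y^TP_1y+z^TP_2z\right). \tag{9}$$

In particular, it is monotone in both arguments and bounded above by each of them. We combine it with the classical device of inverting a difference to linearize a Riccati equation (see, for example, [14]).

**Lemma 5** *Suppose that the four matrices*

$$D_+=X_+-X,\quad D_-=X-X_-,\quad W_+=\mathcal R(X)-\mathcal R(X_+),\quad W_-=\mathcal R(X_-)-\mathcal R(X)$$

*are positive definite. Then $X$ is stabilizing, and*

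$$-\Omega_X^{-1}(W_+:W_-)\le D_+:D_- .$$

**Proof:** By (3), $\Omega_X(D_\pm)=-W_\pm\pm D_\pm GD_\pm$. Multiplication by $D_\pm^{-1}$ on both sides gives

$$D_\pm^{-1}A_X^T+A_XD_\pm^{-1}=-D_\pm^{-1}W_\pm D_\pm^{-1}\pm G .$$

Add the two equations, so that $G$ drops out, and multiply on both sides by $P=D_+:D_-$. With $U_\pm=D_\pm^{-1}P$, the result is

$$\Omega_X(P)=-U_+^TW_+U_+-U_-^TW_-U_- .$$

Since $U_++U_-=I$, formula (9) yields $\Omega_X(P)\le-(W_+:W_-)<0$. Both assertions follow from Lyapunov's theorem. $\square$

We can now prove convergence, without assuming that $X^*$ exists.

**Theorem 6** *Let $X_0$ be stabilizing with $\mathcal R_0>0$, and suppose that some symmetric $Z\ge X_0$ satisfies $\mathcal R(Z)\le0$. Then Algorithm 2 is well defined, every $X_j$ is stabilizing, and*

$$X_j<X_{j+1}<Z,\qquad 0<\mathcal R_{j+1}<\mathcal R_j .$$

*The algorithm converges to, or returns, a solution $\hat X\le Z$ of (2). If $X^*$ exists, then $\hat X=X^*$.*

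**Proof:** By Lemma 4, $X_0<Z$. Assume inductively that $X_j$ is stabilizing, $X_0\le X_j<Z$ and $0<\mathcal R_j\le\mathcal R_0$. Then $N_j>0$.

If $\beta_j<-1/4$, then $\ell_j(t)>0$ for all $t$. By (6) and Lemma 4 we would have $X_j+tN_j<Z$ for all $t\ge0$, which is impossible. Hence $\beta_j\ge-1/4$, and the same argument gives

$$X_j+tN_j<Z\qquad(0\le t<\tau(\beta_j)). \tag{10}$$

If $\alpha_j<\beta_j$, then (6) and (8) give $0<\mathcal R_{j+1}<\mathcal R_j$. Lemma 5 with $X_-=X_0$ and $X_+=Z$ shows that $X_{j+1}$ is stabilizing, and the induction continues.

If $\alpha_j=\beta_j$, then $\mathcal R(X_j+tN_j)=\ell_j(t)\mathcal R_j$, so Step 2.3 returns a solution $\hat X\le Z$. For $0<t<\tau(\beta_j)$ we have $0<\ell_j(t)<1$, and Lemma 5 applies to $X_j+tN_j$. Thus $\hat X$ is a limit of stabilizing matrices.

Now suppose that the sequence is infinite. Normalize $\mathcal R_0=I$ and put

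$$a_j=\prod_{i<j}\ell_i(t_i),\qquad b_j=\prod_{i<j}u_i(t_i),\qquad \mu_j=\frac{b_j^2}{a_j}=\prod_{i<j}\varphi_i(t_i).$$

By (6) and (8), the sequence $b_j$ decreases strictly, and

$$a_jI\le\mathcal R_j\le b_jI,\qquad b_j^2\le a_j\le b_j\le\mu_j\le1,\qquad \nu_j\le\|G\|\,\|N_j\|^2/a_j . \tag{11}$$

For $j\ge1$, apply Lemma 5 to $X_0<X_j<Z$. Here $W_+\ge\mathcal R_j$ and $W_-=I-\mathcal R_j$, so

$$W_+:W_-\ \ge\ \mathcal R_j(I-\mathcal R_j)\ \ge\ (1-b_j)\mathcal R_j .$$

With $H_j=-\Omega_j^{-1}(\mathcal R_j(I-\mathcal R_j))$ we obtain

$$(1-b_j)N_j\le H_j\le(Z-X_j):(X_j-X_0). \tag{12}$$

In particular, $N_j\le(Z-X_0)/(1-b_1)$ for $j\ge1$.

If $b_j$ had a positive limit, then $\nu_j$ would be bounded by (11). By (8) this would force $\mu_j\to0$, contradicting $b_j\le\mu_j$. So $\mathcal R_j\to0$, and the increasing bounded sequence $X_j$ converges to a solution $\hat X\le Z$.

In both cases the spectrum of $A_{\hat X}$ lies in the closed left half plane. If $X^*$ exists, then (4) gives $A_{\hat X}^T(X^*-\hat X)+(X^*-\hat X)A_{X^*}=0$. This Sylvester equation is nonsingular, so $\hat X=X^*$. $\square$

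**Remark 7** The algorithm does not use $Z$. From a stabilizing $X_0$ with $\mathcal R_0>0$, it therefore finds the least solution above $X_0$ whenever there is any such solution. It also provides error bounds. By (10), $X_j+\tau(\beta_j)N_j\le\hat X$. If $\alpha_j\ge-1/4$, then $Z=X_j+\tau(\alpha_j)N_j$ is admissible by (6), so $\hat X\le X_j+\tau(\alpha_j)N_j$.

The next theorem bounds the number of steps. It involves the Lyapunov operator only at $X_0$ and $X^*$, and the dimension does not enter.

**Theorem 8** *Suppose that $X^*$ exists and $X_0$ is a lower guess. With $M=\mathcal R(X_0)$, define*

$$g=\|M^{1/2}GM^{1/2}\|,\qquad h=\max_{X\in\{X_0,X^*\}}\|M^{-1/2}\Omega_X^{-1}(M)M^{-1/2}\|,\qquad J=\lfloor96gh^2\rfloor .$$

*For each $k\ge0$, unless Algorithm 2 has already returned $X^*$,*

$$0<\mathcal R_{J+k}\le2^{1-2^k}M,\qquad 0<X^*-X_{J+k}\le\sqrt2\,h\,2^{1-2^k}M,\qquad 12\nu_{J+k}\le2^{-2^k}.$$

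**Proof:** Normalize $M=I$ and use (11) and (12) with $Z=X^*$. These hold for every iterate that is computed. We first show that

$$\|N_j\|\le2hb_j,\qquad \|X^*-X_j\|\le\sqrt2\,hb_j . \tag{13}$$

By (4), the matrices $D_+=X^*-X_j$ and $D_-=X_j-X_0$ solve Sylvester equations with stable coefficients. Therefore

$$D_+=\int_0^\infty e^{A_j^Ts}\,\mathcal R_j\,e^{A_{X^*}s}\,ds,\qquad D_-=\int_0^\infty e^{A_j^Ts}(I-\mathcal R_j)\,e^{A_0s}\,ds . \tag{14}$$

For $j=0$ we have $\|N_0\|\le h$ by definition, and $\|D_+\|\le h$ by the Cauchy–Schwarz inequality.

Let $j\ge1$, and write $b=b_j$, $y=\|H_j\|$ and $K=(\mathcal R_j(I-\mathcal R_j))^{1/2}$. By (11), the eigenvalues of $\mathcal R_j$ lie in $[b^2,b]$, so

$$\|K^{-1}\mathcal R_j\|^2\le\frac b{1-b},\qquad \|K^{-1}(I-\mathcal R_j)\|^2\le\frac{1-b^2}{b^2}.$$

For a unit vector $x$ we have $\int_0^\infty\|Ke^{A_js}x\|^2ds\le y$, and $\int_0^\infty\|e^{A_Xs}x\|^2ds\le h$ for $X\in\{X_0,X^*\}$. Insert $KK^{-1}$ after the first exponential in each integral of (14). The Cauchy–Schwarz inequality then gives

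$$\|D_+\|^2\le yh\,\frac b{1-b},\qquad \|D_-\|^2\le yh\,\frac{1-b^2}{b^2}. \tag{15}$$

On the other hand, (12) implies $y^{-1}\ge\|D_+\|^{-1}+\|D_-\|^{-1}$. With $r=1+1/b\ge2$, it follows that

$$\sqrt{\frac{hb(1-b)}{y}}\ \ge\ 1-b+b\sqrt{\frac b{1+b}}\ =\ 1-\frac1{r+\sqrt r}\ \ge\ \frac1{\sqrt2}.$$

Thus $y\le2hb(1-b)$. Together with (12) and (15), this proves (13).

Put $z_j=48gh^2\mu_j$. From (11) and (13) we get $12\nu_j\le z_j$, and then (8) gives

$$\mu_{j+1}\le\frac{z_j}{1+z_j}\,\mu_j,\qquad z_{j+1}\le\frac{z_j^2}{1+z_j}\le\max\left(z_j-\tfrac12,\tfrac12\right).$$

Since $J=\lfloor2z_0\rfloor$, we have $z_J\le1/2$, and hence $z_{J+k}\le2^{-2^k}$. Finally,

$$b_{J+k}\le\mu_{J+k}\le\prod_{i<k}z_{J+i}\le2^{1-2^k}.$$

The assertions follow from (11) and (13). $\square$

Theorem 8 gives R-quadratic convergence. To obtain Q-quadratic convergence, we switch to the Frobenius line search once this is safe. The following criterion holds for every symmetric $G$.

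**Theorem 9** *Let $\rho=\|\mathcal R(X_0)\|_F$, and suppose that there are symmetric matrices $X_\pm$ with*

$$X_-<X_0<X_+,\qquad \mathcal R(X_-)>\rho I,\qquad \mathcal R(X_+)<-\rho I .$$

*Then $X^*$ exists. Algorithm 1 with the Frobenius line search produces stabilizing iterates with strictly decreasing residual norms $\|\mathcal R_j\|_F$. It either reaches $X^*$, or both $\|\mathcal R_j\|_F$ and $\|X_j-X^*\|_F$ tend to zero Q-quadratically.*

**Proof:** The set

$$\mathcal K=\{X:\ X_-\le X\le X_+,\ \|\mathcal R(X)\|_F\le\rho\}$$

is compact. By Lemma 4 its elements satisfy $X_-<X<X_+$, and by Lemma 5 they are stabilizing. Hence $\Omega_X^{-1}$ is uniformly bounded on $\mathcal K$.

Let $X_j\in\mathcal K$ and $r_j=\|\mathcal R_j\|_F>0$. Then $\|N_j\|_F\le cr_j$ and $v:=\|V_j\|_F/r_j\le cr_j$, with $c$ independent of $j$. By (5), the function $f(t)=\|\mathcal R(X_j+tN_j)\|_F^2$ satisfies

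$$-\tfrac12f'(t)=(1-t)r_j^2+(2t-3t^2)\operatorname{trace}(\mathcal R_jV_j)-2t^3\|V_j\|_F^2 . \tag{16}$$

As in [2, Remark 1], $f'(0)<0$ and $f'(2)=2f(2)\ge0$. So the smallest positive local minimizer $t_j$ lies in $(0,2]$, and $f$ decreases on $[0,t_j]$. Lemma 4, applied to both $X_+$ and $X_-$, gives $X_{j+1}\in\mathcal K$.

For $0\le t\le1$, the right side of (16) is at least $r_j^2(1-t/s)$, where $s=1/(1+2v+2v^2)$. Hence $t_j\ge s$. Since $sv\le(1-s)/2$, we obtain

$$r_{j+1}\le(1-s+s^2v)\,r_j\le(1-s^2)\,r_j\le4v(1+v)\,r_j\le4c(1+c\rho)\,r_j^2 .$$

Because $v\le c\rho$, the factor $1-s^2$ is bounded away from one. Thus $r_j\to0$ geometrically and Q-quadratically. The steps are summable, so $X_j$ converges to a solution in $\mathcal K$, which is stabilizing. Near it, error and residual are comparable because $\Omega_{X^*}$ is nonsingular. $\square$

**Corollary 10** *Suppose that $X^*$ exists and Algorithm 2 is started from a lower guess. Unless it returns $X^*$, it reaches an index $j$ with*

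$$4\nu_j(1+\kappa_j)<1,\qquad\text{where }\ \kappa_j=\|\mathcal R_j\|_F\,\|\mathcal R_j^{-1}\| . \tag{17}$$

*For every such $j$, Theorem 9 applies to the starting guess $X_j$.*

**Proof:** By (6) and (8), $\kappa_j\le2^j\kappa_0$. The bound on $\nu_j$ in Theorem 8 therefore gives (17) for all large $j$.

Given (17), put $s=2(1+\kappa_j)$ and $X_\pm=X_j\pm sN_j$. Then $s^2\nu_j<s/2$, and (5) gives

$$\mathcal R(X_+)\le(1-s+s^2\nu_j)\mathcal R_j<-\kappa_j\mathcal R_j,\qquad \mathcal R(X_-)\ge(1+s-s^2\nu_j)\mathcal R_j>\kappa_j\mathcal R_j .$$

It remains to note that $N_j>0$ and $\kappa_j\mathcal R_j\ge\|\mathcal R_j\|_FI$. $\square$

We turn to the starting guess. For semidefinite $G$, one Lyapunov equation converts any stabilizing matrix into a suitable guess. The argument is that of Kleinman [9], with strict inequalities.

**Lemma 11** *Suppose that $X^*$ exists and $Y$ is stabilizing, and let*

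$$X_0=Y-\Omega_Y^{-1}(\mathcal R(Y)+\eta I).$$

*If $G\ge0$ and $\eta>0$, then $X_0$ is an upper guess. If $G\le0$ and $\eta<0$, it is a lower guess.*

**Proof:** By Remark 3 we may assume $G\ge0$ and $\eta>0$. Let $P=X_0-X^*$. Three applications of (3) give

$$\begin{aligned}
\mathcal R(X_0)&=-\eta I-(X_0-Y)G(X_0-Y)<0,\\
\Omega_Y(P)&=-\eta I-(X^*-Y)G(X^*-Y)<0,\\
\Omega_{X_0}(P)&=\mathcal R(X_0)-PGP<0 .
\end{aligned}$$

The second line shows that $P>0$. The third then shows that $X_0$ is stabilizing. $\square$

For arbitrary $G$ we assume $F\ge0$ and $X^*\ge0$, as is usual in $H_\infty$ control. No stabilizing matrix needs to be supplied.

**Lemma 12** *Suppose that $F\ge0$, and that $X^*$ exists and is positive semidefinite. Then there is a symmetric $Y$ with*

$$F+A^TY+YA>0\qquad\text{and}\qquad\mathcal R(Y)>0, \tag{18}$$

*and every such $Y$ satisfies $Y<X^*$.*

If $F>0$, one may take $Y=0$. Appendix A contains the proof and a construction of $Y$ in general.

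To make $Y$ stabilizing we take shifted Newton steps, as in pseudo-transient continuation [8].

**Algorithm 3 (Computing a lower guess)**

1. Choose $Y_0$ satisfying (18), and any $\delta>0$.
2. For $k=0,1,2,\dots$
   - 2.1 If $Y_k$ is stabilizing, return $X_0=Y_k$.
   - 2.2 Set $\sigma_k=\delta+\max\operatorname{Re}\lambda(A_{Y_k})$.
   - 2.3 Solve $(A_{Y_k}-\sigma_kI)^TP_k+P_k(A_{Y_k}-\sigma_kI)=-\mathcal R(Y_k)$.
   - 2.4 Set $Y_{k+1}=Y_k+s_kP_k$, where $s_k=\sigma_k/(\sigma_k+\|G\|\,\|P_k\|)$.

**Lemma 13** *Under the assumptions of Lemma 12, Algorithm 3 returns a lower guess after finitely many steps.*

**Proof:** Suppose that $\mathcal R(Y_k)>0$, that $Y_k<X^*$, and that $Y_k$ is not stabilizing. Then $\sigma_k\ge\delta$ and $P_k>0$. Since $P_kGP_k\le\|G\|\,\|P_k\|\,P_k$, identity (3) gives, for $0\le s\le s_k$,

$$\mathcal R(Y_k+sP_k)=(1-s)\mathcal R(Y_k)+2s\sigma_kP_k-s^2P_kGP_k\ \ge\ (1-s)\mathcal R(Y_k)+s\sigma_kP_k>0 .$$

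By Lemmas 4 and 12 and induction, all residuals are positive definite and $Y_0<Y_1<\dots<X^*$. A returned matrix is therefore a lower guess.

Suppose that the algorithm does not stop. Then $\|\mathcal R(Y_k)\|\ge\lambda_{\min}(\mathcal R(Y_0))$ for all $k\ge1$. Otherwise Lemma 5, with $X_-=Y_0$ and $X_+=X^*$, would show that $Y_k$ is stabilizing.

The matrices $A_{Y_k}-\sigma_kI$ are bounded, so by Step 2.3 the norms $\|P_k\|$ are bounded away from zero. The same is then true of

$$\|Y_{k+1}-Y_k\|=\left(\|P_k\|^{-1}+\|G\|/\sigma_k\right)^{-1}.$$

This is impossible for a bounded increasing sequence. $\square$

We can now state the main result.

**Theorem 14** *Let $E$ and $R$ be nonsingular, let $Q$ and $R$ be symmetric, and suppose that the stabilizing solution $X^*$ exists. Let $X_0$ be obtained in one of the following ways.*

*(a) $R$ and $F$ have arbitrary inertia, and $X_0$ is any lower or upper guess.*

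*(b) $R$ has arbitrary inertia, $F\ge0$, $X^*\ge0$, and $X_0$ is the result of the finitely terminating Algorithm 3.*

*(c) $R$ is definite, $F$ is arbitrary, and $X_0$ is computed from any stabilizing matrix as in Lemma 11.*

*Apply Algorithm 2 until (17) holds, and use the Frobenius line search from then on. Then every $X_j$ is stabilizing and the norms $\|\mathcal R(X_j)\|_F$ decrease strictly. Either $X^*$ is reached in finitely many steps, or the switch occurs and both $X_j\to X^*$ and $\mathcal R(X_j)\to0$ Q-quadratically. Before the switch, the iterates and the residuals are also monotone in the semidefinite order.*

**Proof:** Lemmas 13 and 11 reduce (b) and (c) to (a). By Remark 3 we may assume that $X_0$ is a lower guess. Theorem 6 with $Z=X^*$ covers the first phase, because $0<\mathcal R_{j+1}<\mathcal R_j$ implies $\|\mathcal R_{j+1}\|_F<\|\mathcal R_j\|_F$. Corollary 10 and Theorem 9 cover the rest. $\square$

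Every problem admitted by [2, Theorem 17] falls under both (b) and (c). Theorem 14 has no hypothesis of controllability or detectability, and none on the step sizes. Case (b) covers the problem class of [10] with one Lyapunov equation per step. Case (a) also admits indefinite $F$ and $X^*$. Monotonicity is asserted from $X_0$ on; the steps that produce $X_0$ may increase the residual.

## 4 Examples

Example 1 showed that a stabilizing guess is not enough. We now show that the Frobenius line search cannot replace Algorithm 2 in the first phase.

**Example 2** For $c\ge1$ let

$$A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad F=\begin{bmatrix}2c&0\\0&2\end{bmatrix},\qquad G=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Then $X^*=\operatorname{diag}(c,1)$, and $X_0=0$ is a lower guess. We compute

$$N_0=\begin{bmatrix}c&c/2\\c/2&1+c/2\end{bmatrix},\qquad V_0=\begin{bmatrix}c^2&c+3c^2/4\\c+3c^2/4&c+c^2/2\end{bmatrix},$$

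$$d(t):=\det(A-tGN_0)=1+2ct-(c+c^2/4)t^2 .$$

By (16),

$$\tfrac12f'(t)=-p+(p-2q)t+3qt^2+2rt^3,$$

where $p=\|F\|_F^2$, $q=\operatorname{trace}(FV_0)$ and $r=\|V_0\|_F^2$ are positive. By Descartes' rule of signs, $f'$ has exactly one positive zero $t_0$, and it is simple. Hence $t_0$ depends continuously on $c$. Also $t_0<1$, because $f'(1)>0$.

For $c=100$ we have $p=40004$, $q=2010200$ and $r=241530000$. These give $f'(1/12)<0$, so $t_0>1/12$. Since $d(t)=1+200t-2600t^2<0$ for $t\ge1/12$, the Frobenius line search loses stability in its first step.

For $c=1$ we have $d>0$ on $[0,1]$. Thus $d(t_0)=0$ for some $c\in(1,100)$. For this $c$, choose $v\ne0$ with $A_1v=0$. Then

$$0=2v^TN_0A_1v=-v^TFv-2t_0\,v^TV_0v,$$

and (5) gives $v^T\mathcal R_1v=(1-t_0/2)\,v^TFv>0$. But $v^T\Omega_1(N)v=0$ for every $N$. The second Newton equation therefore has no solution.

The last example shows that the order $gh^2$ in Theorem 8 cannot be improved for Algorithm 2.

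**Example 3** For $\omega>0$ let

$$A=\begin{bmatrix}-1&4\omega\\-\omega&-1\end{bmatrix},\qquad F=I,\qquad G=\begin{bmatrix}0&6\omega\\6\omega&0\end{bmatrix},\qquad X_0=0 .$$

Here $X^*=I/2$. Both $A+I$ and $A_{X^*}+I$ become skew-symmetric under a diagonal similarity of condition number 2. Hence $\|e^{As}\|$ and $\|e^{A_{X^*}s}\|$ are at most $2e^{-s}$. It follows that $h\le2$ and $gh^2\le24\omega$.

Suppose that $\sum_{i<j}t_i\le1/16$. By (13), $X_j\le I/4$, so $D_+\ge I/4$. For unit vectors $x$, formula (14) and the Cauchy–Schwarz inequality give $(x^TD_+x)^2\le h\,x^TN_jx$. Therefore $N_j\ge I/32$. Since $\mathcal R_j\le I$, we obtain $\beta_j\ge6\omega/1024$.

Moreover, $\alpha_j<0<\beta_j$, so $t_j<1$ and $u_j(t_j)\ge1-t_j$. The inequality $\varphi_j(t_j)<1$ now gives

$$\ell_j(t_j)>(1-t_j)^2,\qquad\text{that is,}\qquad t_j<1/(1+\beta_j).$$

By induction, $\sum_{i<j}t_i\le1/16$ for all $j\le\omega/3000$. For all these $j$,

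$$\mathcal R_j\ge\Big(1-2\sum_{i<j}t_i\Big)I\ge\tfrac78\,\mathcal R_0 .$$

## 5 Conclusions

Stabilizing iterates, decreasing residuals and quadratic convergence can all be retained for Riccati equations with indefinite quadratic term. It suffices to start from a lower or upper guess and to use the one-sided line search until test (17) is passed. The parallel sum in Lemma 5 takes over the role that the sign of $G$ plays in the classical theory.

The analysis is in exact arithmetic, and we make no claim about performance in floating point. Example 3 shows that the first phase can be long, and the bound of Theorem 8 does not count the steps of Algorithm 3. For indefinite $R$, our construction of a starting guess needs $F\ge0$ and $X^*\ge0$. Finding a comparable construction without these assumptions remains open here.

## A Proof of Lemma 12

We use Finsler's lemma [4] in this form: if $P\ge0$ and the symmetric matrix $H$ is positive definite on $\ker P$, then $P+\varepsilon H>0$ for all sufficiently small $\varepsilon>0$.

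With $A_*=A_{X^*}$, equation (2) reads

$$F+A_*^TX^*+X^*A=0 . \tag{19}$$

*Existence.* Suppose that $Av=i\omega v$ and $Fv=0$, with $\omega$ real. By (19), $(A_*^T+i\omega I)X^*v=0$, so $X^*v=0$. Then $A_*v=i\omega v$, and hence $v=0$. Thus $(A,F)$ has no unobservable eigenvalue on the imaginary axis. Pole assignment on the observable part gives a real $L$ such that $\hat A=A+LF$ has no imaginary eigenvalue.

We next follow the standard construction from inertia theory [12]. Write $\hat A=T\operatorname{diag}(\hat A_1,\hat A_2)T^{-1}$ with $\hat A_1$ and $-\hat A_2$ stable; either block may be absent. Solve $\hat A_i^TU_i+U_i\hat A_i=I$, and put $U=T^{-T}\operatorname{diag}(U_1,U_2)T^{-1}$. Then $\hat A^TU+U\hat A>0$.

Since $\hat A$ and $A$ agree on $\ker F$, there is $\theta>0$ such that $A^TU+UA-\theta I$ is positive definite on $\ker F$. For all small $\varepsilon>0$ we therefore have

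$$F+\varepsilon(A^TU+UA)>\varepsilon\theta I\ge\varepsilon^2UGU .$$

So $Y=\varepsilon U$ satisfies (18), and a suitable $\varepsilon$ is found by repeated halving.

*Comparison with $X^*$.* Let $Y$ satisfy (18), and put $W=F+A^TY+YA$. If $X^*v=0$, then (19) gives $v^TFv=0$. Hence $Fv=0$ and, by (19) again, $X^*Av=0$. Thus $\ker X^*$ is an $A$-invariant subspace of $\ker F$ on which $A=A_*$.

For $0\ne v\in\ker X^*$, the function $x(s)=e^{As}v$ stays in this subspace and decays exponentially. Therefore

$$v^TYv=-\int_0^\infty x(s)^TWx(s)\,ds<0 .$$

By Finsler's lemma, $sY<X^*$ for small $s>0$. Furthermore,

$$\mathcal R(sY)=(1-s)F+s(1-s)W+s^2\mathcal R(Y)>0\qquad(0<s\le1).$$

Lemma 4 now gives $Y<X^*$. $\square$

## References

[1] W. N. Anderson, Jr. and R. J. Duffin, *Series and parallel addition of matrices*, J. Math. Anal. Appl., 26 (1969), pp. 576–594.

[2] P. Benner and R. Byers, *Newton's method with exact line search for solving the algebraic Riccati equation*, Preprint SPC 95_24, TU Chemnitz–Zwickau, 1995. Journal version: *An exact line search method for solving generalized continuous-time algebraic Riccati equations*, IEEE Trans. Automat. Control, 43 (1998), pp. 101–107. Statement numbers refer to the preprint.

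[3] P. Benner, J. Heiland, and S. W. R. Werner, *A low-rank solution method for Riccati equations with indefinite quadratic terms*, arXiv:2111.06516.

[4] P. Finsler, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv., 9 (1936/37), pp. 188–192.

[5] P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer-Verlag, Berlin, 2004.

[6] *Flexible fixed-point iterations for continuous-time algebraic Riccati equations in $H^\infty$ control*, arXiv:2612.30775, 2026.

[7] C.-H. Guo and A. J. Laub, *On a Newton-like method for solving algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 694–698.

[8] C. T. Kelley and D. E. Keyes, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., 35 (1998), pp. 508–523.

[9] D. L. Kleinman, *On an iterative technique for Riccati equation computations*, IEEE Trans. Automat. Control, 13 (1968), pp. 114–115.

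[10] A. Lanzon, Y. Feng, B. D. O. Anderson, and M. Rotkowitz, *Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method*, IEEE Trans. Automat. Control, 53 (2008), pp. 2280–2291.

[11] R. D. C. Monteiro and J.-S. Pang, *A potential reduction Newton method for constrained equations*, SIAM J. Optim., 9 (1999), pp. 729–754.

[12] A. Ostrowski and H. Schneider, *Some theorems on the inertia of general matrices*, J. Math. Anal. Appl., 4 (1962), pp. 72–84.

[13] J. Saak and S. W. R. Werner, *Using $LDL^T$ factorizations in Newton's method for solving general large-scale algebraic Riccati equations*, Electron. Trans. Numer. Anal., 62 (2024), pp. 95–118.

[14] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), pp. 621–634.

[15] H.-N. Wu and B. Luo, *Simultaneous policy update algorithms for learning the solution of linear continuous-time $H_\infty$ state feedback control*, Inform. Sci., 222 (2013), pp. 472–485.
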